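\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator*{\osc}{osc}

\title{Zero-sum stochastic impulse games with free loops:\\
a tangency condition for the existence of the value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
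\maketitle

\begin{abstract}
We study a finite horizon zero-sum game in which both players act on a
diffusion by impulses. The coefficients are bounded and Lipschitz, the noise
may degenerate, and the payoffs are bounded and uniformly continuous. We prove
that the game has a value, which is the only bounded uniformly continuous
viscosity solution of its Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation,
under a condition on the costs that is strictly weaker than that of Cosso and
of El Asri and Mazid. It allows unrelated cones, unbounded costs and loops of
zero net cost. For convex, strictly subadditive costs with a strict minimum at
the origin, it is enough that the graph of one cost is not tangent to the
reflected graph of the other. This holds for all payoffs in dimension one or
for radial costs, and in general for payoffs with small local oscillation at
infinity. In these cases it covers fixed plus proportional costs with distinct
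fixed fees. Conversely, a one-sided or nondegenerate tangency of
time-independent costs produces a game without a value.
\end{abstract}

\noindent{\bf AMS subject classifications}: 49N25, 49N70, 49L25, 91A15, 93E20

\medskip
\noindent{\bf Keywords}: stochastic differential game, impulse control,
quasi-variational inequality, viscosity solution, free loop

\section{Introduction}

Two players steer a diffusion in $\R^n$. Player I adds vectors $\xi_m$ from a
convex cone $\cU$ at stopping times $\tau_m$, and player II adds vectors
$\eta_l$ from a convex cone $\cV$ at stopping times $\rho_l$. Under the
controls $u=(\tau_m,\xi_m)_{m\ge1}$ and $v=(\rho_l,\eta_l)_{l\ge1}$ the state
is
\begin{equation}\label{state}
X_s=x+\int_t^s b(r,X_r)dr+\int_t^s\sigma(r,X_r)dW_r
+\sum_{\tau_m\le s}\iota_m\xi_m+\sum_{\rho_l\le s}\eta_l,\qquad t\le s\le T,
\end{equation}
with $X_{t-}=x$. The factor $\iota_m=\prod_l\ind_{\{\tau_m\neq\rho_l\}}$ gives
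priority to player II. Player I maximizes, and player II minimizes,
\begin{equation}\label{gain}
J(t,x,u,v)=\E\Big[\int_t^Tf(s,X_s)ds-\sum_{\tau_m\le T}\iota_m c(\tau_m,\xi_m)
+\sum_{\rho_l\le T}\chi(\rho_l,\eta_l)+g(X_T)\Big].
\end{equation}
The question is whether the lower and upper values agree, and whether the HJBI
equation determines them.

Building on Yong \cite{Y}, Cosso \cite{C} treated costs that do not increase
in time. El Asri and Mazid \cite{EM} removed this monotonicity. Both papers
obtain uniqueness, and hence the value, by assuming that $\cV\subset\cU$ and
that, for some $h_0(t)>0$,
\begin{equation}\label{old}
\begin{aligned}
\chi(t,\eta_1+\eta_2)&\le\chi(t,\eta_1)+\chi(t,\eta_2)-h_0(t),\\
c(t,\xi_1+\eta+\xi_2)&\le c(t,\xi_1)-\chi(t,\eta)+c(t,\xi_2)-h_0(t).
\end{aligned}
\end{equation}
The same condition underlies the numerical analysis in \cite{ZE}. The choice
$\xi_1=\xi_2=0$ shows that it forces $\chi$ to be bounded, so it excludes a
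fixed fee plus a proportional cost. More recently Perninge \cite{P1,P2}
treated state-dependent costs, with compact action sets and jumps that do not
increase $|x|$ outside a ball. He assumes that there is no \emph{free loop}:
a sequence of impulses that nearly returns to its starting point has a net
cost bounded away from zero. Conditions of this kind come from switching games
\cite{IK}. For related models see \cite{A} (one impulse player), \cite{BaS}
(Markov games in infinite horizon) and \cite{ABCCV} (nonzero-sum games).

Free loops occur in the simplest examples. Take
\begin{equation}\label{ex}
n=1,\qquad \cU=\R_+,\qquad \cV=\R_-,\qquad c(\xi)=1+2\xi,\qquad
\chi(\eta)=2+|\eta|.
\end{equation}
The round trip $\xi=1$, $\eta=-1$ costs each player $3$. Thus both
\eqref{old} and the no-free-loop condition fail.

Our aim is to show that such a loop does no harm, because the two costs have
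different slopes along it. We prove three results.
\begin{enumerate}
\item The game has a value, characterized by the HJBI equation, if long
sequences of impulses tangent to both costs \emph{with one common slope} exist
for at most countably many times (Theorem \ref{main}). Under \eqref{old} they
never exist (Corollary \ref{corold}).
\item For convex, strictly subadditive costs with a strict minimum at $0$, it
suffices to exclude points $z\ne0$ where $c(t,z)$ and $\chi(t,-z)$ have the
same value and a common subgradient (Theorem \ref{convex}). If $n\ge2$ and the
costs are not radial, we also assume that $f$ and $g$ have small local
oscillation at infinity; this cannot be dropped (Remark \ref{stairs}). Fixed
plus proportional costs with distinct fees, such as \eqref{ex}, are a special
case.
\item For time-independent costs in the same class, a one-sided or
nondegenerate tangency destroys both the value and uniqueness, for suitable
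data (Theorem \ref{novalue}). This gives necessary and sufficient conditions
for two classes of costs (Corollary \ref{iff}).
\end{enumerate}
Some degenerate tangencies are covered by neither Theorem \ref{convex} nor
Theorem \ref{novalue}. As in \cite{C}, we take $b$ and $\sigma$ bounded. The
paper \cite{EM} allows linear growth, but the value may then leave the class
in which uniqueness is stated (Remark \ref{growth}). The state-dependent jumps
of \cite{P2} are outside our setting.

Following optimal impulses from a maximum point of the difference of two
solutions is a classical argument \cite{IK,Y,C}. So is deducing the
convergence of a monotone scheme from a comparison principle \cite{BS}. Our
additional observation concerns the penalization $|x-y|^2$ used to double the
variables. Its gradient does not change when $x$ and $y$ receive the same
impulse, and this one vector is a subgradient of the cost of every impulse in
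the sequence.

Section 2 lists the assumptions and Section 3 defines the game. In Section 4
we enclose both values between two discrete schemes, and in Section 5 we
relate these schemes to the HJBI equation. Section 6 contains the comparison
argument and the main theorem. Sections 7 and 8 treat convex costs and games
without a value.

\section{Assumptions and formulation of the problem}

We write BUC for bounded and uniformly continuous, $\|\cdot\|$ for the
supremum norm and $B(x,r)$ for a closed ball. A modulus is a continuous
nondecreasing function on $\R_+$ that vanishes at $0$. The convex cones
$\cU,\cV\subset\R^n$ contain $0$, and no relation between them is required.
The following assumptions are in force throughout.

\medskip
\noindent({\bf H1}) $b:[0,T]\times\R^n\to\R^n$ and
$\sigma:[0,T]\times\R^n\to\R^{n\times d}$ are continuous, bounded, and
Lipschitz in $x$ uniformly in $t$.

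\noindent({\bf H2}) $f:[0,T]\times\R^n\to\R$ and $g:\R^n\to\R$ are BUC.

\noindent({\bf H3}) For some $k>0$, $c:[0,T]\times\cU\to[k,\infty)$ and
$\chi:[0,T]\times\cV\to[k,\infty)$. Both are subadditive in the second
variable, and $\log c$, $\log\chi$ are uniformly continuous.

\noindent({\bf H4}) $g(x+\xi)-c(T,\xi)\le g(x)\le g(x+\eta)+\chi(T,\eta)$ for
all $x\in\R^n$, $\xi\in\cU$, $\eta\in\cV$.

\medskip
Assumption (H3) is weaker than uniform continuity of the costs, and it allows
time-dependent proportional rates. We set $c=+\infty$ outside $\cU$,
$\chi=+\infty$ outside $\cV$, and
\[
\check\chi(t,z)=\chi(t,-z),\qquad D(t,z)=\min\{c(t,z),\check\chi(t,z)\}.
\]

The HJBI equation of the game is
\begin{equation}\label{hjbi}
\left\{\begin{array}{ll}
\max\big\{\min\big[-\partial_tV-\cL V-f,\;V-H^c_{\sup}V\big],\;
V-H^\chi_{\inf}V\big\}=0&\text{in }[0,T)\times\R^n,\\[1mm]
V(T,\cdot)=g,&
\end{array}\right.
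\end{equation}
where $\cL V=b\cdot\nabla V+\frac12\mathrm{tr}[\sigma\sigma^*\nabla^2V]$ and
\[
H^c_{\sup}V(t,x)=\sup_{\xi\in\cU}[V(t,x+\xi)-c(t,\xi)],\qquad
H^\chi_{\inf}V(t,x)=\inf_{\eta\in\cV}[V(t,x+\eta)+\chi(t,\eta)].
\]
We call $\Delta^cV=V-H^c_{\sup}V$ and $\Delta^\chi V=H^\chi_{\inf}V-V$ the
\emph{gaps} of $V$. We often write $V(t)$ for $V(t,\cdot)$.

\begin{defi}
A BUC function $V$ is a viscosity subsolution (resp.\ supersolution) of
\eqref{hjbi} if $V(T)\le g$ (resp.\ $\ge g$) and, for every $\phi\in C^{1,2}$,
\[
\max\big\{\min[-\partial_t\phi-\cL\phi-f,\;\Delta^cV],\;-\Delta^\chi V\big\}
\le0\quad(\text{resp. }\ge0)
\]
at each local maximum (resp.\ minimum) of $V-\phi$ in $[0,T)\times\R^n$. A
viscosity solution has both properties.
\end{defi}

The next notion replaces \eqref{old}. It involves only the costs.

\begin{defi}\label{chain}
Fix $t<T$, $p\in\R^n$, $\Lambda\ge0$ and a bounded modulus $\omega$. A
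\emph{tangent chain} of length $L$ and accuracy $\delta\ge0$ is a sequence
$(z_i,w_i)_{0\le i\le L}$ in $\R^n\times\R$, starting at $(0,0)$, such that:
\begin{itemize}
\item[(T1)] $|w_j-w_i|\le\omega(|z_j-z_i|)+\delta$ for all $i,j$;
\item[(T2)] $w_j-w_i+p\cdot h-\Lambda|h|^2\le D(t,z_j-z_i+h)+\delta$ for all
$i,j$ and all $h\in\R^n$;
\item[(T3)] each step $i<L$ satisfies one of
\begin{align*}
w_{i+1}-w_i&\ge c(t,z_{i+1}-z_i)-\delta&&\text{(type I)},\\
w_i-w_{i+1}&\ge\chi(t,z_{i+1}-z_i)-\delta&&\text{(type II)}.
\end{align*}
\end{itemize}
The time $t$ is \emph{critical} if, for some fixed $(p,\Lambda,\omega)$, there
are tangent chains of every finite length and every accuracy $\delta>0$. It is
\emph{boundedly critical} if all their points $z_i$ can be taken in one ball.
\end{defi}

Our main theorem holds under either of the conditions (A), (A$'$) below. The
second one uses the following property of the payoffs.

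\medskip
\noindent({\bf H$_\infty$}) There is $\gamma_0<k$ such that, for every $R>0$,
\[
\limsup_{|x|\to\infty}\Big[\osc_{B(x,R)}g+\int_0^T\osc_{B(x,R)}f(s,\cdot)\,ds
\Big]<\gamma_0 .
\]
\noindent({\bf A}) At most countably many times are critical.

\noindent({\bf A$'$}) At most countably many times are boundedly critical,
(H$_\infty$) holds, and $D(t,z)\ge a|z|$ for some constant $a>0$.

\medskip
For instance, (H$_\infty$) holds if $g$ and each $f(s,\cdot)$ have a limit at
infinity, or a gradient that tends to $0$ there.

\begin{rem}\label{growth}
Take $n=1$, $b(t,x)=x$, $\sigma=f=0$, $g=\sin$, $\cU=\cV=\R$, $c=4$ and
$\chi=3$. Then \eqref{old} holds and no impulse is profitable. Both values
equal $\sin(xe^{T-t})$, which is not uniformly continuous. So boundedness in
(H1) cannot be relaxed to linear growth if the value is to be BUC.
\end{rem}

\section{The stochastic differential game problem}
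\subsection{Setting of the problem}

Let $W$ be a $d$-dimensional Brownian motion with its completed natural
filtration $(\mathcal F_s)$.

\begin{defi}
A control $u\in\cU_{t,T}$ of player I consists of nondecreasing stopping times
$\tau_m$ with values in $[t,T]\cup\{\infty\}$, and
$\mathcal F_{\tau_m}$-measurable $\cU$-valued variables $\xi_m$, such that
$\E\sum_{\tau_m\le T}c(\tau_m,\xi_m)<\infty$. The set $\cV_{t,T}$ is defined
in the same way for player II.
\end{defi}

The integrability condition makes \eqref{gain} well defined. It implies that
the number of impulses is integrable. For bounded costs the two properties are
equivalent.

\begin{defi}
Two controls agree on $[t,\tau]$ if almost surely they have the same list of
impulses (times and sizes) in this interval. A strategy
$\alpha\in\mathcal A_{t,T}$ is a map $\cV_{t,T}\to\cU_{t,T}$ that preserves
agreement on $[t,\tau]$ for every stopping time $\tau$. Strategies
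$\beta\in\mathcal B_{t,T}$ of player II are defined symmetrically.
\end{defi}

As in \cite{P2}, we compare lists of impulses and not their cumulative sums,
because $J$ depends on the lists. The lower and upper values are
\[
V^-(t,x)=\inf_{\beta\in\mathcal B_{t,T}}\sup_{u\in\cU_{t,T}}J(t,x,u,\beta(u)),
\qquad
V^+(t,x)=\sup_{\alpha\in\mathcal A_{t,T}}\inf_{v\in\cV_{t,T}}J(t,x,\alpha(v),v).
\]

The \emph{mirrored data} are obtained by replacing $(f,g)$ with $(-f,-g)$ and
exchanging $(\cU,c)$ with $(\cV,\chi)$. All assumptions of Section 2 are
invariant under this operation: in Definition \ref{chain}, change the signs of
$w_i$ and $p$.

\subsection{Preliminary results}

Let $X^{t,x}$ be the diffusion without impulses. By (H1) there is $K>0$ with
\begin{equation}\label{sde}
\E|X^{t,x}_s-X^{t,y}_s|^2\le e^{K(s-t)}|x-y|^2,\qquad
\E\sup_{t\le r\le s}|X^{t,x}_r-x|^4\le K(s-t)^2 .
\end{equation}
The operators
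\[
P_{t,s}\varphi(x)=\E\Big[\varphi(X_s^{t,x})+\int_t^sf(r,X_r^{t,x})dr\Big]
\]
are monotone and nonexpansive for $\|\cdot\|$, and $P_{t,r}P_{r,s}=P_{t,s}$.
For $\epsilon>0$ choose $A_\epsilon\ge1$ such that $|g(x)-g(y)|$ and
$|f(t,x)-f(t,y)|$ never exceed $\epsilon+A_\epsilon|x-y|^2$. Put
\[
q_\epsilon(t,r)=(1+T-t)\big(\epsilon+A_\epsilon e^{K(T-t)}r^2\big).
\]

\begin{lem}\label{couple}
Let $\varphi,\psi$ be bounded Borel functions and $m\in\R$. If
$\varphi(x)-\psi(y)\le m+q_\epsilon(s,|x-y|)$ for all $x,y$, then
$P_{t,s}\varphi(x)-P_{t,s}\psi(y)\le m+q_\epsilon(t,|x-y|)$ for all $x,y$ and
$t\le s$.
\end{lem}
\begin{proof}
Let $e=\epsilon+A_\epsilon e^{K(T-t)}|x-y|^2$. By \eqref{sde}, the terminal
terms contribute at most $m+(1+T-s)e$, and the integrals at most $(s-t)e$.
\end{proof}

For $\lambda\in[0,\frac12]$ put $D^\lambda=\min\{c,(1-\lambda)\check\chi\}$
and
\[
\cK^\lambda_t=\{\varphi:\R^n\to\R:\ \varphi(y)-\varphi(x)\le
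D^\lambda(t,y-x)\text{ for all }x,y\}.
\]
Thus (H4) says that $g\in\cK_T^0$. Define $\sS_t=\sQ_t\sR_t$, where
\begin{align*}
\sR_t\varphi(x)&=\max\Big\{\varphi(x),\ \sup_{\xi}[\varphi(x+\xi)-c(t,\xi)]\Big\},\\
\sQ_t\varphi(x)&=\min\Big\{\varphi(x),\
\inf_{\eta}[\varphi(x+\eta)+(1-\lambda)\chi(t,\eta)]\Big\}.
\end{align*}

\begin{lem}\label{proj}
The operator $\sS_t$ is monotone and fixes every element of $\cK_t^\lambda$.
On bounded functions it is nonexpansive, preserves bounds and moduli of
continuity, and takes its values in $\cK_t^\lambda$.
\end{lem}
\begin{proof}
The first sentence is clear. Since $\sS_t$ is monotone, fixes constants, and
commutes with translations and with the addition of constants, it is
nonexpansive and preserves bounds and moduli. By subadditivity,
$\psi=\sR_t\varphi$ satisfies $\psi(x+\xi)\le\psi(x)+c(t,\xi)$ for all
$x,\xi$. The function $\sQ_t\psi$ is an infimum of translates of $\psi$ plus
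constants, so it satisfies the same inequality. Subadditivity of $\chi$ gives
$\sQ_t\psi(x)\le\sQ_t\psi(x+\eta)+(1-\lambda)\chi(t,\eta)$.
\end{proof}

\section{The value functions}
\subsection{Discrete dynamic programming}

Let $M_0=\|g\|+T\|f\|$ and
$\omega_0(r)=\min\{2M_0,\inf_\epsilon q_\epsilon(0,r)\}$. By (H3) there is a
modulus $\omega_1$ with $c(s,\cdot)\le(1+\omega_1(|s-t|))c(t,\cdot)$, and the
same for $\chi$. By \eqref{sde} we can fix a modulus
$\varpi\ge(2M_0+k)\omega_1$ such that
\begin{equation}\label{varpi}
\|P_{t,s}\varphi-\varphi\|\le\varpi(s-t)\quad
\text{for every $\varphi$ with modulus of continuity }\omega_0 .
\end{equation}
Put $t_j=jT/N$, $\delta_N=\varpi(T/N)$ and $\lambda=\lambda_N=6\delta_N/k$,
with $N$ so large that $\lambda\le\frac12$. Starting from $Y_N(T)=g$ and
$\lV_N(T)=\sS_Tg$, define backwards, for $t_j\le t<t_{j+1}$,
\begin{equation}\label{scheme}
Y_N(t)=P_{t,t_{j+1}}\lV_N(t_{j+1}),\qquad
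\lV_N(t)=\begin{cases}Y_N(t),&t>t_j,\\ \sS_{t_j}Y_N(t_j),&t=t_j.\end{cases}
\end{equation}
Let $-\uV_N$ be the function given by the same construction for the mirrored
data.

\begin{lem}\label{est}
There is $C$, independent of $N$, such that the following hold.
\begin{itemize}
\item[(i)] $\lV_N(t)$ and $Y_N(t)$ are bounded by $M_0$ and have modulus
$\omega_0$. Also $g-C\lambda\le\lV_N(T)\le g$.
\item[(ii)] $\Delta^cY_N\ge-3\delta_N$ and $\Delta^\chi Y_N\ge3\delta_N$ on
$[0,T)\times\R^n$.
\item[(iii)] $\|\lV_N(t)-\lV_N(s)\|\le C\varpi(|t-s|+T/N)$ and
$\|\lV_N-Y_N\|\le C\delta_N$.
\end{itemize}
\end{lem}
\begin{proof}
(i) The first claim follows by induction from Lemmas \ref{couple} and
\ref{proj}. By (H4), $\sR_Tg=g$, so $\sS_Tg\le g$. Since $\sS_T$ fixes
$(1-\lambda)g$, we also have $\|\sS_Tg-g\|\le2\lambda M_0$.

(ii) Let $t_j\le t<t_{j+1}$ and write $\omega_1$ for $\omega_1(T/N)$. The
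function $Y_N(t)$ is within $\delta_N$ of
$\lV_N(t_{j+1})\in\cK^\lambda_{t_{j+1}}$. Hence
\begin{align*}
Y_N(t,x+\xi)-Y_N(t,x)&\le\min\{2M_0,(1+\omega_1)c(t,\xi)+2\delta_N\}
\le c(t,\xi)+3\delta_N,\\
Y_N(t,x)-Y_N(t,x+\eta)&\le(1-\lambda+\omega_1)\chi(t,\eta)+2\delta_N
\le\chi(t,\eta)-3\delta_N,
\end{align*}
because $2M_0\omega_1\le\delta_N$ and $(\lambda-\omega_1)k\ge5\delta_N$.

(iii) Let $t<t_j$, $r=t_j-t$ and $\theta=6\varpi(r)/k$. We claim that
\begin{equation}\label{time}
\|\lV_N(t)-\lV_N(t_j)\|\le2\theta M_0+\varpi(r).
\end{equation}
This is trivial if $\theta\ge1$. Otherwise put $\varphi=(1-\theta)\lV_N(t_j)$.
For $s\in[t,t_j]$,
\[
P_{s,t_j}\varphi(y)-P_{s,t_j}\varphi(x)
\le(1-\theta+\omega_1(r))D^\lambda(s,y-x)+2\varpi(r)\le D^\lambda(s,y-x),
\]
since $D^\lambda\ge k/2$. So $\sS_s$ fixes $P_{s,t_j}\varphi$, and the
recursion \eqref{scheme} started from $\varphi$ at time $t_j$ returns
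$P_{t,t_j}\varphi$ at time $t$. The recursion is nonexpansive, so
$\|\lV_N(t)-P_{t,t_j}\varphi\|\le\theta M_0$. With \eqref{varpi} this gives
\eqref{time}. The first estimate in (iii) follows by comparing both terms with
$\lV_N$ at the first grid point $\ge\max\{t,s\}$. For the second, compare
$\lV_N(t_j)$ and $Y_N(t_j)$ with $\lV_N(t_{j+1})$, and use (i) at time $T$.
\end{proof}

\subsection{Bounds for the value functions}

\begin{pro}\label{bounds}
Whichever player has priority,
$\ \lV_N-\frac1N\le V^\pm\le\uV_N+\frac1N$.
\end{pro}
\begin{proof}
By mirroring, it suffices to prove the lower bound for both priority rules.
Let player I act only at the grid points $t_j\in[t,T)$, as a function of
$y=X_{t_j-}$. If $Y_N(t_j,y)\ge\sR_{t_j}Y_N(t_j)(y)-N^{-2}$, she does nothing.
Otherwise she applies the first $\xi$ in a fixed dense sequence of $\cU$ for
which
\[
Y_N(t_j,y+\xi)-c(t_j,\xi)>\sR_{t_j}Y_N(t_j)(y)-N^{-2}.
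\]
This rule is Borel, and it uses at most $N$ impulses, each of cost at most
$2M_0$. It defines a strategy $\alpha\in\mathcal A_{t,T}$.

For each $\beta\in\mathcal B_{t,T}$ there is also a control $u$ that obeys the
rule against $\beta(u)$. Indeed, let $u^j$ consist of the impulses already
chosen before $t_j$, and apply the rule at $t_j$ to the state generated by
$(u^j,\beta(u^j))$. The final control $u$ agrees with $u^j$ before $t_j$, so
$\beta(u)$ agrees with $\beta(u^j)$ before $t_j$ as well.

It remains to show that $J\ge\lV_N(t,x)-1/N$ whenever $u$ obeys the rule. Put
\[
M_s=Y_N(s,X_s)+\int_t^sf(r,X_r)dr-\sum c(\tau_m,\xi_m)+\sum\chi(\rho_l,\eta_l),
\qquad M_{t-}=\lV_N(t,x),
\]
where the sums run over the impulses executed up to time $s$. By the strong
Markov property, the increment of $M$ strictly between two consecutive grid or
action times has conditional mean zero. These increments are bounded and their
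number is integrable, so their sum has mean zero.

The left limit of $Y_N(s,X_s)$ is $\lV_N(s,X_{s-})$. Off the grid only player
II acts, and the jump of $M$ is nonnegative by Lemma \ref{est}(ii). At $t_j<T$
we have
\[
\lV_N(t_j)\le\sR_{t_j}Y_N(t_j)\le Y_N(t_j)+3\delta_N .
\]
If impulses of player II are executed at $t_j$, the jump is nonnegative because
$\Delta^\chi Y_N\ge3\delta_N$. Otherwise the rule is carried out and the jump
is at least $-N^{-2}$. At $T$ the jump is nonnegative by (H4) and
$\lV_N(T)\le g$. Hence $J=\E M_T\ge\lV_N(t,x)-1/N$.
\end{proof}

\section{Hamilton-Jacobi-Bellman-Isaacs equation}

We now put the schemes and the viscosity sub- and supersolutions in a common
framework. Below, $o(1)$ tends to $0$ as $N\to\infty$, uniformly in the other
variables. A sequence $(\varphi_N)$ of functions on $[0,T]\times\R^n$ is
\emph{regular} if it is uniformly bounded and, for some bounded modulus
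$\omega$,
\[
|\varphi_N(t,x)-\varphi_N(t,y)|\le\omega(|x-y|),\qquad
\|\varphi_N(t)-\varphi_N(s)\|\le\omega(|t-s|)+o(1).
\]
The gaps of a regular sequence are regular. This follows from (H3), since only
impulses of bounded cost matter in $H^c_{\sup}\varphi_N$ and
$H^\chi_{\inf}\varphi_N$.

\begin{defi}\label{approx}
A regular sequence $(U_N)$ is an \emph{approximate subsolution} if
$U_N(T)\le g+o(1)$, $\Delta^\chi U_N\ge-o(1)$, and for each $\gamma>0$ there
is $C$ such that, for large $N$, all $x$ and all $t<s\le T$,
\begin{equation}\label{sub}
\Delta^cU_N(t,x)\ge\gamma\ \Longrightarrow\
U_N(t,x)\le P_{t,s}U_N(s)(x)+C(s-t)^2 .
\end{equation}
A regular sequence $(Z_N)$ is an \emph{approximate supersolution} if
$Z_N(T)\ge g-o(1)$ and, with the same quantifiers,
\begin{equation}\label{super}
\Delta^\chi Z_N(t,x)\ge\gamma\ \Longrightarrow\
\begin{cases}\Delta^cZ_N(t,x)\ge-o(1),\\
Z_N(t,x)\ge P_{t,s}Z_N(s)(x)-C(s-t)^2 .\end{cases}
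\end{equation}
\end{defi}

As $C$ may be enlarged, it suffices to check these inequalities for $s-t$
below a threshold depending on $\gamma$.

We use two standard facts about the linear equation
$-\partial_tF-\cL F-f=0$ under (H1) and (H2). First, for bounded continuous
$\varphi$, the function $(r,y)\mapsto P_{r,s}\varphi(y)$ is a continuous
viscosity solution. Second, if a continuous subsolution lies below a
continuous supersolution on the lateral and terminal boundary of a bounded
cylinder, then it does so inside \cite[Section 8 and Example 3.6]{CIL}.

\begin{lem}\label{visc}
A BUC function is a viscosity subsolution (resp.\ supersolution) of
\eqref{hjbi} if and only if the corresponding constant sequence is an
approximate subsolution (resp.\ supersolution).
\end{lem}
\begin{proof}
Let $U$ be a viscosity subsolution. The points at which a smooth function
touches $U$ from above are dense, so $\Delta^\chi U\ge0$ everywhere by
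continuity. Suppose that $\Delta^cU(t,x)\ge\gamma$. There is $\varrho>0$,
depending only on $\gamma$, such that $\Delta^cU>0$ on
$[t,s]\times B(x,\varrho)$ when $s-t\le\varrho$. In this cylinder $U$ is a
subsolution of the linear equation.

Take a continuous $\zeta:\R^n\to[0,1]$ equal to $0$ on $B(x,\varrho/3)$ and to
$1$ outside $B(x,2\varrho/3)$. Put
\[
F(r,\cdot)=P_{r,s}[U(s)+M\zeta],\qquad M=4\|U\|+2T\|f\|.
\]
Then $F(s)\ge U(s)$. If $s-t$ is small in terms of $\varrho$, then \eqref{sde}
gives $\E\zeta(X_s^{r,y})\ge\frac12$ for $|y-x|=\varrho$ and $r\in[t,s]$, so
$F\ge\|U\|$ on the lateral boundary. Therefore
\[
U(t,x)\le F(t,x)\le P_{t,s}U(s)(x)+MK(3/\varrho)^4(s-t)^2,
\]
which is \eqref{sub}. For a supersolution $Z$, the density argument shows that
$\Delta^cZ\ge0$ on the open set $\{\Delta^\chi Z>0\}$, and the rest is
symmetric.

Conversely, let $\phi$ touch $U$ from above at a point $(t,x)$ where
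$\Delta^cU>0$. The diffusion leaves a fixed ball around $x$ before time $s$
with probability $O((s-t)^2)$. So \eqref{sub} and It\^o's formula give
\[
0\le(s-t)(\partial_t\phi+\cL\phi+f)(t,x)+o(s-t)\quad\text{as }s\downarrow t.
\]
This is the subsolution inequality. Supersolutions are treated in the same way.
\end{proof}

\begin{lem}\label{consist}
Each of $(\lV_N)$ and $(\uV_N)$ is both an approximate subsolution and an
approximate supersolution, and both of its gaps are $\ge-o(1)$.
\end{lem}
\begin{proof}
The statement is invariant under mirroring, so we consider $\lV_N$. Regularity,
the terminal conditions and the bounds on the gaps follow from Lemmas
\ref{proj} and \ref{est}. For $X=X^{t,x}$ and a stopping time
$\vartheta\in[t,T]$, \eqref{scheme} gives
\begin{equation}\label{dynkin}
\E\Big[\lV_N(\vartheta,X_\vartheta)+\int_t^\vartheta f(r,X_r)dr\Big]-\lV_N(t,x)
=\E\sum_{t\le t_j<\vartheta}(Y_N-\lV_N)(t_j,X_{t_j}).
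\end{equation}
Suppose that one gap of $\lV_N$ is at least $\gamma$ at $(t,x)$. For some
$\varrho=\varrho(\gamma)$ and all large $N$, the same gap of $\lV_N$ and of
$Y_N$ is at least $\gamma/2$ on $[t,s]\times B(x,\varrho)$ when
$s-t\le\varrho$. Let $(t_j,y)$ lie in this cylinder.

If the gap is $\Delta^c$, then
$\lV_N(t_j,y)\le\sR_{t_j}Y_N(t_j)(y)=Y_N(t_j,y)$. If it is $\Delta^\chi$, then
for every $\eta$,
\begin{align*}
\sR_{t_j}Y_N(t_j)(y+\eta)+(1-\lambda)\chi(t_j,\eta)
&\ge(1-\lambda)[\lV_N(t_j,y+\eta)+\chi(t_j,\eta)]-\lambda M_0\\
&\ge\lV_N(t_j,y)+\gamma/4-2\lambda M_0 .
\end{align*}
For large $N$ the minimum defining $\sQ_{t_j}$ is therefore attained by its
first term, and $\lV_N(t_j,y)=\sR_{t_j}Y_N(t_j)(y)\ge Y_N(t_j,y)$.

Let $\vartheta$ be the minimum of $s$ and the exit time from $B(x,\varrho)$.
In both cases the right side of \eqref{dynkin} has the required sign. By
\eqref{sde}, replacing $\vartheta$ with $s$ changes the left side by at most
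$C(s-t)^2$.
\end{proof}

The next lemma will keep chains in a bounded set under (A$'$).

\begin{lem}\label{far}
Assume (H$_\infty$) and $D(t,z)\ge a|z|$. For each $R_0$ there is $R_1$ such
that, if $|x_0|\ge R_1$, the oscillations of $\lV_N(t)$ and $\uV_N(t)$ on
$B(x_0,R_0)$ are at most $(\gamma_0+k)/2$, for all $t$ and $N$.
\end{lem}
\begin{proof}
Let $\phi(x)=(1+|x-x_0|^2)^{1/2}$. Then $|\cL\phi|\le C$, with $C$ independent
of $x_0$. Take $\theta>0$ with $\theta(1+T)\le a/2$, and $R>0$ with
$\theta R\ge2\max\{\|f\|,\|g\|\}$. Define
\[
\Psi(t,x)=\sup_{B(x_0,R)}g+\int_t^T\sup_{B(x_0,R)}f(s,\cdot)\,ds
+\theta(1+T-t)\big(\phi(x)+C(T-t)\big).
\]
The choice of $R$ gives $\Psi(T)\ge g$ and $-\partial_t\Psi-\cL\Psi\ge f$, so
$P_{t,s}\Psi(s)\le\Psi(t)$. The function $\Psi(t)$ is $\frac a2$-Lipschitz,
and hence belongs to $\cK^\lambda_t$. By induction $\lV_N\le\Psi$. The same
argument with infima and $-\theta$ gives a lower bound. For large $|x_0|$ the
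oscillation of $\lV_N(t)$ on $B(x_0,R_0)$ is therefore at most
$\gamma_0+2\theta(1+T)(1+R_0+CT)$. Take $\theta$ small. The claim for $\uV_N$
follows by mirroring.
\end{proof}

\section{Uniqueness of the solution and existence of the value}

\begin{pro}\label{comp}
Assume (A) or (A$'$). Let $(U_N)$ be an approximate subsolution and $(Z_N)$ an
approximate supersolution. Suppose that one of them is a subsequence of
$(\lV_N)$ or of $(\uV_N)$. Then $U_N\le Z_N+o(1)$.
\end{pro}
\begin{proof}
Fix $\epsilon>0$ and put
\[
\Phi_N(t,x,y)=U_N(t,x)-Z_N(t,y)-q_\epsilon(t,|x-y|),\qquad
m_N(t)=\sup_{x,y}\Phi_N(t,x,y).
\]
Only bounded values of $|x-y|$ matter in the supremum. By regularity, every
subsequence of $(m_N)$ has a further subsequence converging uniformly to a
continuous function $m$, and $m(T)\le0$. Since
$U_N-Z_N\le m_N+(1+T)\epsilon$ and $\epsilon$ is arbitrary, it suffices to
prove $m\le0$. Suppose that $m(\hat t)>0$ for some $\hat t$.

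\medskip
\noindent{\bf Step 1. Choice of a time.} Take $\mu>0$ with
$m(\hat t)+\mu\hat t>m(T)+\mu T$. For each level strictly between these two
numbers, consider the last time $t$ at which $m(t)+\mu t$ equals that level.
This gives uncountably many $t<T$ such that
\begin{equation}\label{drop}
m(s)\le m(t)-\mu(s-t),\qquad t\le s\le T .
\end{equation}
Fix one of them that is not critical under (A), or not boundedly critical
under (A$'$). From now on we omit $t$ from the notation and pass to
subsequences freely. Call $(x_N,y_N)$ \emph{maximizing} if
$\Phi_N(x_N,y_N)\to m(t)$.

\medskip
\noindent{\bf Step 2. Every maximizing sequence admits an impulse.} Let
$(x_N,y_N)$ be maximizing. We may assume that
$\Delta^cU_N(x_N)\to\gamma_1$ and $\Delta^\chi Z_N(y_N)\to\gamma_2$. If both
limits were positive, then \eqref{sub}, \eqref{super} and Lemma \ref{couple}
would give
\[
\Phi_N(x_N,y_N)\le m_N(s)+C(s-t)^2 .
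\]
In the limit this contradicts \eqref{drop} for $s$ close to $t$. Two cases
remain.

If $\gamma_2\le0$, there are $\eta_N\in\cV$ satisfying the first of the
inequalities
\begin{equation}\label{two}
\begin{aligned}
Z_N(y_N+\eta_N)+\chi(\eta_N)&\le Z_N(y_N)+o(1),\\
U_N(x_N+\eta_N)+\chi(\eta_N)&\ge U_N(x_N)-o(1).
\end{aligned}
\end{equation}
The second holds because $\Delta^\chi U_N\ge-o(1)$. If
$\gamma_1\le0<\gamma_2$, there are $\xi_N\in\cU$ satisfying the first of
\begin{equation}\label{one}
\begin{aligned}
U_N(x_N+\xi_N)-c(\xi_N)&\ge U_N(x_N)-o(1),\\
Z_N(y_N+\xi_N)-c(\xi_N)&\le Z_N(y_N)+o(1).
\end{aligned}
\end{equation}
The second holds by \eqref{super}. In both cases, adding the impulse to $x_N$
and to $y_N$ leaves $x_N-y_N$ unchanged and gives a new maximizing sequence.

\medskip
\noindent{\bf Step 3. Construction of a chain.} Let $\Lambda_0$ be the
coefficient of $r^2$ in $q_\epsilon(t,r)$. Fix a maximizing sequence along
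which $p_N=2\Lambda_0(x_N-y_N)$ converges to some $p$. Given $L$, apply Step 2
$L$ times. We obtain $z_0=0,z_1,\dots,z_L$, depending on $N$, such that each
$(x_N+z_i,y_N+z_i)$ is maximizing. Consequently
\[
w_i:=U_N(x_N+z_i)-U_N(x_N)=Z_N(y_N+z_i)-Z_N(y_N)+o(1).
\]
Property (T1) holds with the modulus of $(U_N)$. Property (T3) holds with
accuracy $o(1)$, by \eqref{two} and \eqref{one}.

\medskip
\noindent{\bf Step 4. The chain is tangent.} Moving one of the two variables
by $h$ increases $\Phi_N$ by at most $o(1)$, uniformly in $h$. Put
$\Lambda=\Lambda_0+1$. Since $|(p_N-p)\cdot h|\le|h|^2+o(1)$, we get
\begin{align*}
U_N(x_N+z_i-h)&\le U_N(x_N+z_i)-p\cdot h+\Lambda|h|^2+o(1),\\
Z_N(y_N+z_j+h)&\ge Z_N(y_N+z_j)+p\cdot h-\Lambda|h|^2-o(1).
\end{align*}
Hence both of the differences
\[
U_N(x_N+z_j)-U_N(x_N+z_i-h),\qquad Z_N(y_N+z_j+h)-Z_N(y_N+z_i)
\]
are at least $w_j-w_i+p\cdot h-\Lambda|h|^2-o(1)$. One of the two sequences
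comes from a scheme, and both of its gaps are $\ge-o(1)$ by Lemma
\ref{consist}. The corresponding difference is at most $D(z_j-z_i+h)+o(1)$.
This proves (T2). As $p$, $\Lambda$ and the modulus do not depend on $L$, the
time $t$ is critical. This is a contradiction under (A).

Under (A$'$), all steps have length at most some $R_0$ independent of $L$ and
$N$, since their costs are bounded. Along each step the scheme varies by at
least $k-o(1)$. By Lemma \ref{far}, for large $N$, either all the points
$x_N+z_i$ with $i<L$, or all the points $y_N+z_i$ with $i<L$, lie in
$B(0,R_1)$. Thus $|z_i|\le2R_1+R_0$ for all $i$, and $t$ is boundedly
critical. This is again a contradiction.
\end{proof}

\begin{theo}\label{main}
Assume (H1)--(H4), and either (A) or (A$'$).
\begin{itemize}
\item[(i)] The game has a value $V=V^-=V^+$. It is BUC, it is the uniform
limit of $\lV_N$ and of $\uV_N$, and $H^c_{\sup}V\le V\le H^\chi_{\inf}V$.
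\item[(ii)] $V$ is a viscosity solution of \eqref{hjbi}, and $U\le V\le Z$ for
every BUC subsolution $U$ and every BUC supersolution $Z$. In particular $V$
is the only BUC solution.
\item[(iii)] The same function is the value when player I has priority. It is
also the only BUC viscosity solution, with terminal value $g$, of
\[
\min\big\{\max\big[-\partial_tV-\cL V-f,\;V-H^\chi_{\inf}V\big],\;
V-H^c_{\sup}V\big\}=0 .
\]
\end{itemize}
\end{theo}
\begin{proof}
By Lemma \ref{consist}, Proposition \ref{comp} applies to any two subsequences
of the schemes, in either order. So both schemes are uniformly Cauchy and have
the same limit $V$. It is BUC by Lemma \ref{est}, and it equals $V^\pm$ for
both priority rules by Proposition \ref{bounds}. The properties in Lemma
\ref{consist} pass to the uniform limit. Hence both gaps of $V$ are
nonnegative, and $V$ solves \eqref{hjbi} by Lemma \ref{visc}. Applying
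Proposition \ref{comp} to a scheme and to the constant sequence $U$ or $Z$
gives $U\le V\le Z$. The last assertion of (iii) is (ii) for the mirrored
data.
\end{proof}

By Proposition \ref{bounds}, each player can guarantee $V$ up to any given
error by a feedback rule that acts at finitely many deterministic times. For
bounded coefficients we also recover the theorem of \cite{EM}, without its
restriction to rational action times.

\begin{cor}\label{corold}
Under \eqref{old} no time is critical, so Theorem \ref{main} applies.
\end{cor}
\begin{proof}
Consider a chain with $4\delta<h_0(t)$, and use (T3) together with (T2) for
$h=0$. Two consecutive steps of type II give
$\chi(\eta_1)+\chi(\eta_2)\le\chi(\eta_1+\eta_2)+3\delta$. Two of type I give
$c(\xi_1)+c(\xi_2)\le c(\xi_1+\xi_2)+3\delta$. Steps of types I, II, I give
\[
c(\xi_1)-\chi(\eta)+c(\xi_2)\le c(\xi_1+\eta+\xi_2)+4\delta .
\]
Each inequality contradicts \eqref{old}, with $\eta=0$ in the second case.
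Every chain of length $4$ contains one of these three patterns.
\end{proof}

\section{Convex costs}

Definition \ref{chain} leads to a pointwise test under the following
assumption.

\medskip
\noindent({\bf C}) The cones are closed. For each $t$, the functions
$c(t,\cdot)$ and $\chi(t,\cdot)$ are convex, are strictly subadditive on their
cones, and attain their minimum only at $0$.

\medskip
By compactness, $c(t,\xi)-c(t,0)$ is bounded away from zero for $|\xi|=1$, and
the same holds for $\chi$. Convexity and $D\ge k$ then give $D(t,z)\ge a|z|$
for some $a>0$. We call the costs \emph{radial} if $\cU=\cV=\R^n$ and they
depend on the impulse only through its Euclidean norm.

\begin{defi}
A \emph{tangent loop} at time $t$ is a vector $z\ne0$ such that
\[
c(t,z)=\check\chi(t,z)<\infty\qquad\text{and}\qquad
\partial c(t,z)\cap\partial\check\chi(t,z)\ne\emptyset ,
\]
where $\partial$ is the convex subdifferential in $z$.
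\end{defi}

The first condition alone says that $\xi=z$, $\eta=-z$ is a free loop.

\begin{pro}\label{loop}
Assume (C). There is a tangent loop at every boundedly critical time. If $n=1$
or the costs are radial, there is one at every critical time.
\end{pro}
\begin{proof}
We omit $t$ from the notation.

\medskip
\noindent{\bf Step 1. An exact chain.} Take chains of length $L$ and accuracy
$1/L$. Their steps are uniformly bounded, by (T1), (T3) and $D(z)\ge a|z|$. A
diagonal argument gives an infinite chain of accuracy $0$; to pass to the limit
in (T2), keep $z_j-z_i+h$ fixed. In this chain $(w_i)$ is bounded. The step
lengths are bounded away from $0$, since $\omega(|z_{i+1}-z_i|)\ge k$.

By (T2) and strict subadditivity, the types alternate. After dropping the
first point if necessary, the even steps are of type I. Put
$\xi_i=z_{2i+1}-z_{2i}$ and $\zeta_i=z_{2i+1}-z_{2i+2}$. By (T2) and (T3),
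\begin{equation}\label{tight}
w_{2i+1}-w_{2i}=c(\xi_i)=D(\xi_i),\qquad
w_{2i+1}-w_{2i+2}=\check\chi(\zeta_i)=D(\zeta_i).
\end{equation}
Now (T2) gives $c(\xi_i+h)\ge c(\xi_i)+p\cdot h-\Lambda|h|^2$, so
$p\in\partial c(\xi_i)$ by convexity. Likewise
$p\in\partial\check\chi(\zeta_i)$.

\medskip
\noindent{\bf Step 2. Averaging.} Let $\kappa$ and $\kappa'$ be the minimum
values of $c(z)-p\cdot z$ and of $\check\chi(z)-p\cdot z$. They are attained
on closed convex sets $F\ni\xi_i$ and $G\ni\zeta_i$. By \eqref{tight}, the
partial sums of
\begin{equation}\label{sums}
D(\xi_i)-D(\zeta_i)=\kappa-\kappa'+p\cdot(\xi_i-\zeta_i)
\end{equation}
are bounded. Let $(\bar\xi,\bar\zeta)\in F\times G$ be a limit point of the
Ces\`aro means of $(\xi_i,\zeta_i)$. Then
\begin{equation}\label{mean}
c(\bar\xi)=\kappa+p\cdot\bar\xi=\kappa'+p\cdot\bar\zeta=\check\chi(\bar\zeta).
\end{equation}
The numbers $p\cdot\xi_i\ge c(\xi_i)-c(0)$ are positive and bounded away from
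$0$, and so are the numbers $p\cdot\zeta_i$. Hence $\bar\xi\ne0$, and
$\bar\xi$ is a tangent loop as soon as $\bar\xi=\bar\zeta$. This equality holds
if $(z_i)$ is bounded, because $\sum_{i<m}(\xi_i-\zeta_i)=z_{2m}-z_0$.

\medskip
\noindent{\bf Step 3. Dimension one and radial costs.} In these cases all
$\xi_i$ and $\zeta_i$ are positive multiples of $p$. For radial costs this is
because a subgradient at $z\neq0$ is parallel to $z$. We work on this ray. On
it $D$ is continuous and strictly increasing, and $F$, $G$ are intervals. By
\eqref{mean}, it suffices to show that $\kappa=\kappa'$.

Suppose that $\kappa>\kappa'$. Then $\check\chi<c$ on $G$, whereas
$c(\xi_i)\le\check\chi(\xi_i)$ by \eqref{tight}. By compactness, the $\xi_i$
stay at a positive distance from $G$. Next, (T2) for the indices $2i$ and
$2i+3$ shows that $y_i=\xi_i-\zeta_i+\xi_{i+1}$ satisfies
\[
c(y_i)\ge2\kappa-\kappa'+p\cdot y_i>\kappa+p\cdot y_i ,
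\]
so $y_i\notin F$. If $\xi_i$ and $\xi_{i+1}$ were on opposite sides of $G$,
then $\zeta_i$ would lie between them. So would $y_i$, which would then belong
to $F$. Thus all the $\xi_i$ lie on the same side of $G$. The terms
\eqref{sums} therefore have one sign and are bounded away from $0$, which is
impossible. The case $\kappa<\kappa'$ is symmetric, with
$\zeta_i-\xi_{i+1}+\zeta_{i+1}$ in place of $y_i$.
\end{proof}

\begin{theo}\label{convex}
Assume (H1)--(H4) and (C), and suppose that tangent loops exist for at most
countably many times. If $n=1$, or the costs are radial, or (H$_\infty$)
holds, then all conclusions of Theorem \ref{main} hold.
\end{theo}
\begin{proof}
Proposition \ref{loop} gives (A) in the first two cases and (A$'$) in the
third.
\end{proof}

By \emph{fixed plus proportional costs} we mean
\begin{equation}\label{fp}
c(t,\xi)=k_1(t)+\nu_1(t,\xi),\qquad\chi(t,\eta)=k_2(t)+\nu_2(t,\eta)
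\end{equation}
on closed convex cones. Here $k_i>0$ and $\nu_i$ are continuous, and
$\nu_i(t,\cdot)$ is convex, positively homogeneous, and positive away from $0$.
These costs satisfy (H3) and (C).

\begin{cor}\label{fees}
Assume (H1), (H2), (H4) and \eqref{fp}, with $k_1(t)\ne k_2(t)$ for all but
countably many $t$. If $n=1$, or the costs are radial, or (H$_\infty$) holds,
then all conclusions of Theorem \ref{main} hold.
\end{cor}
\begin{proof}
Let $z$ be a tangent loop at time $t$, with common subgradient $p$. Homogeneity
gives $\nu_1(t,z)=p\cdot z=\nu_2(t,-z)$. Hence $k_1(t)=k_2(t)$.
\end{proof}

\section{Games without a value}

In this section the costs do not depend on time and satisfy (H3) and (C). For a
tangent loop $z$ with common subgradient $p$, put
\[
e_1(y)=c(z+y)-c(z)-p\cdot y,\qquad
e_2(y)=\check\chi(z+y)-\check\chi(z)-p\cdot y .
\]
Both functions take values in $[0,\infty]$. We call the loop \emph{split} if,
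for some such $p$, there are linear projections with
$\pi_1+\pi_2=\mathrm{Id}$ such that
\begin{equation}\label{split}
e_1(\pi_1y)\le e_2(y),\qquad e_2(\pi_2y)\le e_1(y)
\qquad\text{for all small }y .
\end{equation}
This holds in the following two situations.
\begin{itemize}
\item \emph{One-sided tangency}: $c\le\check\chi$ near $z$, or
$c\ge\check\chi$ near $z$. Take $\pi_1=\mathrm{Id}$ or $\pi_1=0$,
respectively.
\item \emph{Nondegenerate tangency}: $c$ and $\check\chi$ are $C^2$ near $z$,
and their Hessians at $z$ are positive definite with a nonsingular difference.
Choose a basis that diagonalizes both Hessians. Let $\pi_1$ project onto the
coordinates in which the entry of $c$ is the smaller one. The second order
terms of $e_2(y)-e_1(\pi_1y)$ and of $e_1(y)-e_2(\pi_2y)$ are then positive
definite.
\end{itemize}

\begin{theo}\label{novalue}
Let the costs be independent of time, satisfy (H3) and (C), and have a split
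tangent loop $z$. Take $b=\sigma=0$. There are compactly supported Lipschitz
functions $f=f(x)$ and $g$, satisfying (H4), such that $V^-(0,z)<V^+(0,z)$. For
these data \eqref{hjbi} has at least two BUC viscosity solutions.
\end{theo}
\begin{proof}
{\bf Step 1. The data.} Let $\kappa=c(z)-p\cdot z$. Then
$D(y)\ge\kappa+p\cdot y$ for all $y$. Moreover $\kappa>0$, because
$\kappa+2p\cdot z\le c(2z)<2c(z)$. Choose $\varrho\in(0,|z|/2)$ such that
\eqref{split} holds for $|y|\le2\varrho$. Put $\mu=2\kappa/\varrho$,
$\theta=\kappa/4$ and $O=B(0,\varrho)\cup B(z,\varrho)$. Let $\psi=\kappa/2$
outside $O$ and, for $|h|\le\varrho$,
\[
\psi(h)=\min\big\{\tfrac\kappa2,\ \mu|\pi_2h|+\tfrac\mu4|\pi_1h|\big\},\qquad
\psi(z+h)=\kappa-\min\big\{\tfrac\kappa2,\ \mu|\pi_1h|+\tfrac\mu4|\pi_2h|\big\}.
\]
The function $\psi$ is Lipschitz, with values in $[0,\kappa]$. Hence
$\ell(x)=p\cdot x+\psi(x)$ belongs to $\cK_T^0$.

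Choose $R$ so large that $O\subset B(0,R)$ and every impulse from $O$ to the
complement of $B(0,R)$ costs at least $\kappa+\sup_O|\ell|$. Choose $M$ such
that $\Gamma(x)=(M-a|x|)^+$ dominates $|\ell|$ on $B(0,R)$. Define
\[
g=\max\{-\Gamma,\min\{\ell,\Gamma\}\},\qquad
f=\frac1{2T}\max\big\{-\theta,\min\{\psi-\tfrac\kappa2,\theta\}\big\}.
\]
The set $\cK^0_T$ contains $\pm\Gamma$ and is stable under maxima and minima,
so (H4) holds. We have $g=\ell$ on $B(0,R)$. Wherever $g<\ell$ we have
$g\ge0$, and wherever $g>\ell$ we have $g\le0$.

\medskip
\noindent{\bf Step 2. A strategy for player I.} Let
$E=\{z+h:\pi_1h=0,\ \mu|h|\le\theta\}$. On $E$ we have
$\psi\ge\kappa-\theta/4$ and $f=\theta/(2T)$. The game starts at $z\in E$ at
time $0$. After the $l$-th impulse of player II, player I waits for a time
$2^{-l}T/100$. If this period ends before $T$, and player II has not acted
again up to and including its end, she inspects the state $y$.
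\begin{itemize}
\item If $\psi(y)\le\theta$, then $|y|\le\varrho$ and $\mu|\pi_2y|\le\theta$.
She replies with the impulse $z-\pi_1y$, which leads to $z+\pi_2y\in E$.
\item If $\psi(y)>\theta$, she retires and never acts again.
\end{itemize}
Let $C_s$ be the net amount paid to player I for impulses up to time $s$, and
put
\[
\Pi_s=C_s+p\cdot(X_s-z),\qquad\Sigma_s=C_s+g(X_s)-g(z).
\]
Then $J=g(z)+\E[\Sigma_T+\int_0^Tf(X_s)ds]$. By (H4), impulses of player II
never decrease $\Sigma$.

Suppose that player II moves the state from $z+h\in E$ to $y$, in one or
several impulses. By subadditivity, $\Pi$ increases by at least
$\kappa+e_2(h-y)$. A reply equals $z+\pi_1(h-y)$, so it decreases $\Pi$ by
$\kappa+e_1(\pi_1(h-y))$. By \eqref{split}, this decrease is finite and at most
the preceding increase. In particular the reply belongs to $\cU$. The replies
have bounded cost and are no more numerous than the impulses of player II, so
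the rule defines an element of $\mathcal A_{0,T}$. Initially and after each
reply,
\[
\Pi\ge0\qquad\text{and}\qquad\Sigma=\Pi+\psi(X)-\kappa\ge-\theta/4 .
\]

If player I never retires, then $\Sigma_T\ge-\theta/4$, and the state is in $E$
except during a total time of at most $T/100$. Thus
$\Sigma_T+\int f\ge-\theta/4+0.49\,\theta>\theta/5$.

Suppose that she retires at $y$. If $g(y)\ge\ell(y)$, then at that moment
$\Sigma\ge\Pi+\psi(y)-\kappa\ge\psi(y)>\theta$. Otherwise $|y|>R$ and
$g(y)\ge0$, and the choice of $R$ gives $\Sigma\ge\kappa-\theta/4>\theta$. In
both cases $\Sigma_T+\int f\ge\theta/2$. We conclude that
\[
V^+(0,z)\ge g(z)+\theta/5 .
\]

\noindent{\bf Step 3. A strategy for player II.} The construction is
symmetric in the players. Starting from $0$, player II keeps the state in
$\{h:\pi_2h=0,\ \mu|h|\le\theta\}$, with the same waiting periods. At a point
$z+y$ with $\psi(z+y)\ge\kappa-\theta$ he replies with $-z-\pi_2y$, and
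otherwise he retires. The computation of Step 2, with the second inequality of
\eqref{split}, gives $J\le g(0)-\theta/5$. Starting from $z$, he first uses his
priority to move to $0$ at time $0$. Since $\chi(-z)=g(z)-g(0)$,
\[
V^-(0,z)\le g(z)-\theta/5 .
\]

\noindent{\bf Step 4. Two solutions.} By Lemma \ref{est}, subsequences of
$\lV_N$ and $\uV_N$ converge locally uniformly to BUC functions $\lV$ and
$\uV$. As $D(y)\ge a|y|$, only bounded impulses matter in the gaps, which
therefore converge as well. The properties in Lemma \ref{consist} pass to the
limit by dominated convergence. By Lemma \ref{visc}, $\lV$ and $\uV$ solve
\eqref{hjbi}. Finally, Proposition \ref{bounds} gives
$\lV(0,z)\le V^-(0,z)<V^+(0,z)\le\uV(0,z)$.
\end{proof}

\begin{rem}\label{stairs}
Theorem \ref{convex} fails for $n=2$ and non-radial costs if (H$_\infty$) is
omitted. Take $\cU=\R_+\times\{0\}$, $\cV=\{0\}\times\R_-$, $c=1+|\xi|$ and
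$\chi=1+|\eta|$. There is no tangent loop, since $\cU\cap(-\cV)=\{0\}$.

Repeat the construction with $z=(1,0)$, $p=(1,1)$, $\kappa=1$, $\varrho=1/4$
and the coordinate projections. Extend $O$ and $\psi|_O$ periodically with
period $(1,-1)$. This vector is orthogonal to $p$, so $\ell$ is periodic too.
Take for $\Gamma$ the constant $\kappa+\sup_O|\ell|$.

Player I now always replies with $(1,0)$, and player II always uses $(0,-1)$.
Modulo the period, these are the replies used above. Every impulse changes
$\Pi$ by exactly $\pm\kappa$. A move of player II from $O$ into $\{g<\ell\}$,
where $g=\Gamma$, increases $\Sigma$ by at least $\kappa$, and symmetrically
for player I. So Steps 2--4 apply: the game has no value and uniqueness fails.
\end{rem}

We end with two classes of costs for which Theorems \ref{convex} and
\ref{novalue} give a complete answer.

\begin{cor}\label{iff}
Let the costs be independent of time.
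\begin{itemize}
\item[(i)] Let $n=1$ and let the costs have the form \eqref{fp}. The game has
a value for all data satisfying (H1), (H2), (H4) if and only if $k_1\ne k_2$,
or $\nu_1(z)\ne\nu_2(-z)$ for every nonzero $z\in\cU\cap(-\cV)$.
\item[(ii)] Let $\cU=\cV=\R^n$, and let the costs satisfy (H3) and (C). Suppose
that, on $\R^n\setminus\{0\}$, they are $C^2$ with positive definite Hessians
and all critical points of $c-\check\chi$ are nondegenerate. The game has a
value for all data satisfying (H1), (H2), (H4), (H$_\infty$) if and only if $0$
is not a critical value of $c-\check\chi$ on $\R^n\setminus\{0\}$.
\end{itemize}
In each case the same condition is necessary and sufficient for \eqref{hjbi}
to have a unique BUC viscosity solution for all such data.
\end{cor}
\begin{proof}
In both cases the condition says that there is no tangent loop. It is
sufficient by Theorem \ref{convex}. If it fails, there is a tangent loop $z$.
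In case (i) we have $c=\check\chi$ near $z$, and in case (ii) the tangency is
nondegenerate. So $z$ is split and Theorem \ref{novalue} applies.
\end{proof}

\end{document}
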